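# Sharp thresholds for eigenvalue complementarity in nonlinear semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract** Andreani, Haeser and Viana considered a sequential optimality condition in which the constraint matrix and the multiplier have asymptotically the same eigenvectors, and the products of paired eigenvalues vanish. They left open whether their safeguarded augmented Lagrangian method attains it under the generalized Łojasiewicz inequality. We determine when it does. The iterates themselves can violate it on a nondegenerate, strongly convex problem. For feasible limit points, suppose that the derivative of the constraint is $\alpha$-Hölder and that the multiplier estimates are $O(\rho^\beta)$, where $\rho$ is the penalty parameter, $0<\alpha\le1$ and $0\le\beta<1/2$. Under the Łojasiewicz inequality, the condition is guaranteed if and only if $\alpha(1-2\beta)\ge1/2$. For the original method the threshold is thus $\alpha=1/2$. Below the threshold we give semialgebraic counterexamples. At or above it, the limit points satisfy the stronger condition associated with the external penalty method. For analytic constraints and the original safeguard, that condition describes exactly the feasible non-KKT points that the method can reach. Polynomial examples show that the safeguard cannot be removed, and that the Approximate-KKT condition is not equivalent to the stopping test proposed for it.

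**Keywords** Nonlinear semidefinite programming · Sequential optimality conditions · Augmented Lagrangian methods · Counterexamples

**Mathematics Subject Classification** 90C22 · 90C46 · 90C30

## 1 Introduction

In nonlinear semidefinite programming (NLSDP), a smooth function is minimized subject to a symmetric matrix $G(x)$ being negative semidefinite. At a Karush–Kuhn–Tucker (KKT) point, $G(x)$ and the multiplier have a common basis of eigenvectors, and complementarity relates the eigenvalues paired by this basis. Algorithms produce only approximate KKT pairs, whose multipliers may be unbounded. We study how much of the common eigenvector structure survives.

Limits of approximate KKT pairs are described by sequential optimality conditions. In nonlinear programming these include Approximate-KKT (AKKT) [2] and Complementarity-AKKT (CAKKT) [7]. Andreani, Haeser and Viana [5] carried the theory over to NLSDP. They proved that feasible limit points of a safeguarded augmented Lagrangian method satisfy AKKT, and also a trace condition (TAKKT) under the generalized Łojasiewicz inequality. They further formulated the eigenvalue analogue of CAKKT, which we call $\lambda$-CAKKT, and left open whether the method attains it [5, end of Sect. 5]. The difficulty is that the eigenvectors of the constraint and of the multiplier must approach each other. Their stopping test [5, (11)–(14)] has the same requirement.

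The later work that we know takes other routes. Andreani, Fukuda, Haeser, Santos and Secchin [1] define CAKKT through the Jordan product, show that it implies AKKT and TAKKT, and prove that the method attains it under the Łojasiewicz inequality. Andreani, Haeser, Mito and Ramírez [3] use the common eigenvectors produced by the external penalty method to prove its convergence under a constraint qualification called weak-CPLD. For the augmented Lagrangian method they use a stronger qualification. The results in [12,15] rely on qualifications that keep the multipliers bounded. In nonlinear programming, where eigenvectors play no role, the limit points of the safeguarded method are characterized in [4] by a condition built from the algorithm itself.

Our answer depends on the Hölder exponent $\alpha\in(0,1]$ of the derivative of $G$, and on the growth $O(\rho^\beta)$, $\beta\in[0,1/2)$, allowed for the multiplier estimates. The method of [5] has $\beta=0$, and growing safeguards have recently been proposed in [8,10]. We prove the following.

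- Under the Łojasiewicz inequality, $\lambda$-CAKKT is guaranteed at feasible limit points exactly when $\alpha(1-2\beta)\ge1/2$. In particular, it can fail under the hypotheses of [5], where $G$ is only continuously differentiable.
- Without that inequality, pairs passing the stopping test are guaranteed to exist near every feasible limit point exactly when $\alpha=1$ and $\beta=0$.
- In both positive cases, feasible limit points satisfy the optimality condition of the external penalty method. For polynomial data this is strictly stronger than the conclusion of [1]. For analytic constraints and the safeguard of [5], no further non-KKT point can be excluded.

We also find that one implication in [5, Lemma 4] is false, already for a cubic $2\times2$ constraint.

Section 2 collects notation and known facts. Section 3 discusses the optimality conditions and proves the lemma behind our positive results. Section 4 applies it to the algorithm. Section 5 constructs the counterexamples that make the thresholds sharp. Section 6 shows that the resulting convergence theorem is the best possible for analytic constraints, and Sect. 7 concludes.

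## 2 Preliminaries

We consider the problem

$$\underset{x\in\mathbb R^n}{\text{Minimize}}\ f(x)\quad\text{subject to}\quad G(x)\preceq0, \tag{NLSDP}$$

with $f:\mathbb R^n\to\mathbb R$ and $G:\mathbb R^n\to\mathbb S^m$ of class $C^1$. The space $\mathbb S^m$ of symmetric matrices carries the trace inner product and the Frobenius norm. We write $G\in C^{1,\alpha}$ if the derivative $DG$ is locally Hölder continuous with exponent $\alpha$. If an orthogonal matrix $U$ diagonalizes $A$, then $\lambda_i^U(A)$ is the $i$th diagonal entry of $U^TAU$.

The Lagrangian is $L(x,\Omega):=f(x)+\langle\Omega,G(x)\rangle$, so that $\nabla_xL(x,\Omega)=\nabla f(x)+DG(x)^*\Omega$. A feasible point $\bar x$ is a KKT point if $\nabla_xL(\bar x,\Omega)=0$ and $\langle\Omega,G(\bar x)\rangle=0$ for some $\Omega\succeq0$.

Let $[A]_+$ be the projection of $A$ onto the positive semidefinite cone. Then $A=[A]_+-[-A]_+$, and the two terms are orthogonal. The function $A\mapsto\frac12\|[A]_+\|^2$ has the $1$-Lipschitz gradient $[A]_+$. Hence the infeasibility measure $P(x):=\|[G(x)]_+\|^2$ has gradient $\nabla P(x)=2DG(x)^*[G(x)]_+$.

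**Definition 1** ([5,7]) The *generalized Łojasiewicz inequality* (GL) holds at a feasible point $\bar x$ if $P(x)\le\varphi(x)\|\nabla P(x)\|$ near $\bar x$, for some $\varphi\ge0$ with $\varphi(x)\to0$ as $x\to\bar x$.

If $G$ is analytic or semialgebraic, then $P$ is subanalytic. By [9], there are then $\theta\in(0,1)$ and $c>0$ with $P^\theta\le c\|\nabla P\|$ near $\bar x$, so GL holds. We use GL in the following form. If $y$ is near $\bar x$, $\rho>0$ and $\Lambda=\rho[G(y)]_+$, then

$$\langle\Lambda,G(y)\rangle=\frac{\|\Lambda\|^2}{\rho}=\rho P(y)\le2\varphi(y)\,\|DG(y)^*\Lambda\|. \tag{1}$$

**Lemma 1** (Ekeland [11]) *Let $\Psi:\mathbb R^n\to[0,\infty)$ be of class $C^1$, let $x\in\mathbb R^n$ and let $r>0$. There is $y$ with $\|y-x\|\le r$, $\Psi(y)\le\Psi(x)$ and $\|\nabla\Psi(y)\|\le\Psi(x)/r$.*

A *stationary sequence* at a feasible point $\bar x$ is a sequence $(x^k,\Omega^k)$ with $x^k\to\bar x$, $\Omega^k\succeq0$ and $\nabla_xL(x^k,\Omega^k)\to0$.

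**Definition 2** A feasible point $\bar x$ satisfies one of the following conditions if some stationary sequence at $\bar x$ has the corresponding property.

- *AKKT* [5]: there are orthogonal matrices $S_k\to U$, diagonalizing $\Omega^k$ and $G(\bar x)$ respectively, such that $\lambda_i^U(G(\bar x))<0$ implies $\lambda_i^{S_k}(\Omega^k)=0$ for large $k$.
- *TAKKT* [5]: $\langle\Omega^k,G(x^k)\rangle\to0$.
- *CAKKT* [1]: $G(x^k)\Omega^k+\Omega^kG(x^k)\to0$.

If $G(\bar x)=0$, every stationary sequence has a subsequence that verifies AKKT.

## 3 Sequential optimality conditions with aligned eigenvectors

AKKT compares the eigenvectors of $\Omega^k$ with those of $G(\bar x)$. The notions of this section compare them with those of $G(x^k)$, which is the matrix that an algorithm has at hand.

**Definition 3** A stationary sequence is *aligned* if there are orthogonal matrices $U_k$ and $S_k$ with a common limit that diagonalize $G(x^k)$ and $\Omega^k$, respectively. A feasible point satisfies *$\lambda$-CAKKT* [5, Sect. 5] if it has an aligned sequence with

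$$\lambda_i^{U_k}(G(x^k))\,\lambda_i^{S_k}(\Omega^k)\to0,\qquad i=1,\dots,m.$$

A pair $(x,\Omega)$ with $\Omega\succeq0$ passes the stopping test of [5] with tolerance $\varepsilon$ if, for some orthogonal $U$ and $S$ diagonalizing $G(x)$ and $\Omega$,

$$\begin{gathered}\|\nabla_xL(x,\Omega)\|\le\varepsilon,\qquad\|[G(x)]_+\|\le\varepsilon,\qquad\|U-S\|\le\varepsilon,\\ \lambda_i^U(G(x))<-\varepsilon\ \Rightarrow\ \lambda_i^S(\Omega)=0.\end{gathered} \tag{2}$$

We call $\bar x$ *certifiable* if there are pairs $(x^k,\Omega^k)$ with $x^k\to\bar x$ that pass (2) with tolerances tending to zero. Since the orthogonal group is compact, a certifiable point has an aligned sequence.

Lemma 4 of [5] asserts that a point satisfies AKKT if and only if it is certifiable. The next example refutes the "only if" part. It also shows the mechanism of Sect. 5 in its simplest form.

**Example 1** (An AKKT point without aligned sequences) For $x=(t,s,y_1,y_2)$, put $\psi:=s^2+y_1^2+(y_2-t)^2$ and $g:=t^3+s\psi$. Consider

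$$\text{Minimize }-t-y_1\quad\text{subject to}\quad\begin{bmatrix}g+y_1&y_2\\y_2&g-y_1\end{bmatrix}\preceq0.$$

With $\lambda:=\operatorname{tr}\Omega$ we have $L=-t-y_1+\lambda g+(\Omega_{11}-\Omega_{22})y_1+2\Omega_{12}y_2$.

(i) The origin satisfies AKKT. Indeed, $G(0)=0$, and $\nabla_xL$ vanishes at $x^k=(1/k,0,0,1/k)$ with $\Omega^k=\frac12\operatorname{diag}(k^2/3+1,\,k^2/3-1)$, $k\ge2$.

(ii) No stationary sequence at the origin is aligned. Along any such sequence, $\partial_sg\ge\psi$ gives $\lambda\psi\to0$. The derivatives of $s\psi$ in $t,y_1,y_2$ are at most $\psi$ in absolute value. The other stationarity equations therefore give

$$3\lambda t^2\to1,\qquad\Omega_{11}-\Omega_{22}\to1,\qquad\Omega_{12}\to0.$$

Hence $t\ne0$ eventually, $\psi=o(t^2)$, and $(y_1,y_2)/t\to(0,1)$. The eigendirections of $\Omega^k$ tend to the coordinate axes, while those of $G(x^k)$ tend to the two diagonals.

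The proof in [5] selects diagonalizations of $G(x^k)$ converging to a prescribed diagonalization of $G(\bar x)$. This may be impossible when $G(\bar x)$ has a multiple eigenvalue. The convergence theorems of [5] do not use that implication.

The external penalty method has no such difficulty, because its multiplier is a function of $G(x)$. We name the resulting condition, which is implicit in the proof of [5, Theorem 2] and is used in [3].

**Definition 4** A feasible point $\bar x$ satisfies *External-Penalty-AKKT* (EP-AKKT) if there are $y^k\to\bar x$ and $\rho_k\to\infty$ such that

$$\nabla f(y^k)+\rho_kDG(y^k)^*[G(y^k)]_+\to0.$$

The multipliers of an augmented Lagrangian method have the form $[A+\rho G(x)]_+$, where the shift $A$ need not commute with $G(x)$. Our main tool says that the shift can be changed at the price of a small displacement of $x$. No constraint qualification is involved.

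**Lemma 2** *Let $x\in\mathbb R^n$, $\rho>0$ and $A,A'\in\mathbb S^m$ with $\|A-A'\|\le b$, and put $\Omega:=[A+\rho G(x)]_+$. For every $r>0$ there is $y$ with $\|y-x\|\le r$ such that $\Omega':=[A'+\rho G(y)]_+$ satisfies*

$$\|\Omega'-\Omega\|\le b, \tag{3}$$

$$\|DG(y)^*\Omega'-DG(x)^*\Omega\|\le\frac{b^2}{2\rho r}+\|DG(y)-DG(x)\|\,\|\Omega\|. \tag{4}$$

*Proof* For $X\in\mathbb S^m$, consider the Fenchel–Young gap

$$\begin{aligned}\Phi(X)&:=\tfrac12\|[X]_+\|^2-\langle\Omega,X\rangle+\tfrac12\|\Omega\|^2\\&=\tfrac12\|[X]_+-\Omega\|^2+\langle\Omega,[-X]_+\rangle.\end{aligned}$$

Both terms in the last line are nonnegative. The gradient $\nabla\Phi(X)=[X]_+-\Omega$ is $1$-Lipschitz, and both $\Phi$ and $\nabla\Phi$ vanish at $A+\rho G(x)$. Hence the nonnegative function $\Psi(y):=\Phi(A'+\rho G(y))$ satisfies $\Psi(x)\le b^2/2$.

Take $y$ from Lemma 1. Then $\frac12\|\Omega'-\Omega\|^2\le\Psi(y)\le b^2/2$, which is (3). Moreover,

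$$\rho\,\|DG(y)^*(\Omega'-\Omega)\|=\|\nabla\Psi(y)\|\le\frac{b^2}{2r},$$

and (4) follows from the triangle inequality. □

**Theorem 1** *Local minimizers and KKT points satisfy EP-AKKT. Every EP-AKKT point is certifiable. If GL holds at such a point, then it also satisfies $\lambda$-CAKKT and CAKKT.*

*Proof* For a local minimizer, the sequence in Definition 4 is the one constructed in the proof of [5, Theorem 2].

Let $\bar x$ be a KKT point with multiplier $\Omega$. Then $[\Omega+kG(\bar x)]_+=\Omega$ for all $k$. Apply Lemma 2 with $x=\bar x$, $A=\Omega$, $A'=0$, $\rho=k$ and $r=k^{-1/2}$. The right side of (4) tends to zero, which gives EP-AKKT.

Now let $y^k$ and $\rho_k$ be as in Definition 4, and put $\Lambda^k:=\rho_k[G(y^k)]_+$. Any $U_k$ that diagonalizes $G(y^k)$ also diagonalizes $\Lambda^k$, and it pairs negative eigenvalues of $G(y^k)$ with zero eigenvalues of $\Lambda^k$. Taking $S_k=U_k$ shows that the point is certifiable.

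The products of paired eigenvalues are nonnegative, and their sum is $\langle\Lambda^k,G(y^k)\rangle$. Under GL this sum tends to zero by (1). Thus $G(y^k)\Lambda^k\to0$, and $\lambda$-CAKKT holds along a subsequence on which $U_k$ converges. □

## 4 When the augmented Lagrangian algorithm reaches EP-AKKT points

We state the algorithm of [5] with the safeguard left open.

---

**Algorithm 1** Augmented Lagrangian algorithm

**Step 0.** Fix $\tau\in(0,1)$, $\gamma>1$, $\rho_1>0$, $\bar\Omega^1\succeq0$ and positive tolerances $\varepsilon_k\to0$. Set $k:=1$.

**Step 1.** Find $x^k$ such that $\|\nabla_xL(x^k,\Omega^k)\|\le\varepsilon_k$, where $\Omega^k:=[\bar\Omega^k+\rho_kG(x^k)]_+$.

**Step 2.** Put $V^k:=(\Omega^k-\bar\Omega^k)/\rho_k$. If $k=1$ or $\|V^k\|\le\tau\|V^{k-1}\|$, set $\rho_{k+1}:=\rho_k$. Otherwise set $\rho_{k+1}:=\gamma\rho_k$.

**Step 3.** Choose the next estimate $\bar\Omega^{k+1}\succeq0$, increase $k$ and return to Step 1.

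---

A *run* is an infinite sequence $\{x^k\}$ generated in this way for some admissible tolerances. If $\{\rho_k\}$ is bounded along a run, then $V^k\to0$ geometrically.

The *original safeguard* of [5] takes $\bar\Omega^1$ in the set $\{X:0\preceq X\preceq\Omega^{\max}\}$, and takes $\bar\Omega^{k+1}$ to be the projection of $\Omega^k$ onto this set. *Clipping at levels* $B_k\in(0,\infty]$ means that $\bar\Omega^{k+1}$ is obtained by replacing each eigenvalue $\lambda$ of $\Omega^k$ by $\min\{\lambda,B_{k+1}\}$. The constant level $B_k=M$ is the original safeguard with $\Omega^{\max}=MI$, and $B_k=\infty$ is the classical method of multipliers.

We first show that the pairs generated by the algorithm need not be aligned, however regular the problem is.

**Example 2** (The iterates never pass the stopping test) Let the variable be $Y\in\mathbb S^2$, and let

$$G(Y)=Y,\qquad f(Y)=\tfrac12(Y_{11}^2+Y_{22}^2)+2Y_{12}^2-\langle C,Y\rangle,\qquad C=\begin{bmatrix}3&1\\1&1\end{bmatrix}.$$

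The objective is strongly convex, $DG$ is the identity, and the solution $Y=0$ has the multiplier $C\succ0$. Take $\bar\Omega^1=0$, $\Omega^{\max}=4I$ and any $\tau,\gamma,\rho_1$. Put $a_k:=\prod_{i\le k}\frac1{1+\rho_i}$ and $b_k:=\prod_{i\le k}\frac2{2+\rho_i}$. Solving the subproblems exactly gives

$$Y^k=\begin{bmatrix}3a_k&b_k/2\\b_k/2&a_k\end{bmatrix},\qquad\Omega^k=\begin{bmatrix}3(1-a_k)&1-b_k\\1-b_k&1-a_k\end{bmatrix}.$$

Indeed, $\nabla f(Y^k)+\Omega^k=0$ and $\Omega^k=\Omega^{k-1}+\rho_kY^k$, with $\Omega^0=0$. Also $0\preceq\Omega^k\preceq4I$, because $a_k\le b_k\le1$.

Since $\rho_i\ge\rho_1$, we have $b_k\to0$ and $a_k/b_k\to0$. Thus $\Omega^k\to C$ and $2Y^k/b_k\to\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$. These limits do not commute, so no subsequence is aligned. Every $Y^k$ is also infeasible. Hence, for all small $\varepsilon$, no iterate passes (2).

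What remains is the question for limit points, where the condition may be verified by a different sequence.

**Theorem 2** *Let $G\in C^{1,\alpha}$ with $0<\alpha\le1$. Let $\bar x$ be a feasible limit point of a run with $\|\bar\Omega^k\|=O(\rho_k^\beta)$, where $0\le\beta<1/2$. Assume that either*

*(a) $\alpha(1-2\beta)\ge1/2$ and GL holds at $\bar x$, or*

*(b) $\alpha=1$ and $\beta=0$.*

*Then $\bar x$ satisfies EP-AKKT. In particular, $\bar x$ is certifiable, and in case (a) it satisfies $\lambda$-CAKKT.*

*Proof* We work along a subsequence on which $x^k\to\bar x$.

Suppose first that $\rho_k$ is eventually equal to some $\rho$. Then $\{\bar\Omega^k\}$ is bounded and $\Omega^k-\bar\Omega^k\to0$. A limit point $\Omega$ of $\{\Omega^k\}$ satisfies $\nabla_xL(\bar x,\Omega)=0$ and $\Omega=[\Omega+\rho G(\bar x)]_+$. The last identity gives $\langle\Omega,G(\bar x)\rangle=0$. So $\bar x$ is a KKT point, and Theorem 1 applies.

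Now let $\rho_k\to\infty$. Choose $M>0$ with $\|\bar\Omega^k\|\le b_k:=M\rho_k^\beta$, and put

$$d_k:=\frac{b_k^2}{\rho_k}\to0,\qquad\omega_k:=d_k^\alpha\|\Omega^k\|.$$

Let $H$ be a Hölder constant of $DG$ near $\bar x$. Given $R_k>0$ with $R_kd_k\to0$, apply Lemma 2 at $x^k$ with $A=\bar\Omega^k$, $A'=0$ and $r=R_kd_k$. We obtain $y^k\to\bar x$ such that $\Lambda^k:=\rho_k[G(y^k)]_+$ satisfies, for large $k$,

$$\|\Lambda^k-\Omega^k\|\le b_k,\qquad\|DG(y^k)^*\Lambda^k-DG(x^k)^*\Omega^k\|\le\frac1{2R_k}+HR_k^\alpha\omega_k. \tag{5}$$

Recall from Step 1 that $DG(x^k)^*\Omega^k\to-\nabla f(\bar x)$.

We claim that $\omega_k\to0$. In case (b), $\omega_k=M^2\|[\bar\Omega^k/\rho_k+G(x^k)]_+\|$, which tends to zero because $\bar x$ is feasible.

In case (a), use (5) with $R_k=1$. It gives $\|DG(y^k)^*\Lambda^k\|=O(1+\omega_k)$, and (1) at the displaced point $y^k$ yields

$$\|\Lambda^k\|\le o(1)\sqrt{\rho_k(1+\omega_k)}.$$

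The hypothesis says that $d_k^\alpha=O(\rho_k^{-1/2})$, and we also have $b_k=o(\rho_k^{1/2})$. Therefore

$$\omega_k\le d_k^\alpha\big(b_k+\|\Lambda^k\|\big)\le o(1)\,(1+\omega_k),$$

which proves the claim.

Finally, use (5) with $R_k:=(d_k+\omega_k)^{-1/2}$. Then $R_k\to\infty$, $R_kd_k\to0$ and $R_k^\alpha\omega_k\to0$. Hence $DG(y^k)^*\Lambda^k\to-\nabla f(\bar x)$, which is EP-AKKT. The last assertions follow from Theorem 1. □

## 5 Counterexamples below the thresholds

The proof of Theorem 2 moves $x^k$ by about $\rho_k^{2\beta-1}$ in order to align the eigenvectors. We now build problems in which stationarity confines the point to a thinner region, on which the eigenvectors stay apart.

Let $E:=\operatorname{diag}(1,0,0)$ and $\mathbb S_0^3:=\{Y\in\mathbb S^3:Y_{11}=0\}$. Identify $\mathbb S^2$ with the matrices in $\mathbb S^3_0$ whose first row and column vanish. Fix the following data:

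- a rational number $a\in(0,1]\cup\{2\}$;
- integers $p,q\ge2$, with $q$ even and $aq\le p-1$;
- a $C^\infty$ function $\chi:\mathbb R\to[0,\infty)$ with $\chi(0)=0$.

The variable is

$$x=(t,s,u,v,\xi,Y,C,Z)\in\mathbb R^5\times\mathbb S_0^3\times\mathbb S^2\times\mathbb S^2\cong\mathbb R^{16}.$$

Put

$$W:=Y-(t^q+v^2)Z,\qquad\psi:=(s^2+\|W\|^2)^{a/2},\qquad h(s,W):=s\psi,$$

and define

$$f(x):=-t-\langle C,Y\rangle,\qquad G(x):=\big(t^p+\chi(\xi)+h(s,W)\big)E+u^pY. \tag{6}$$

The function $h$ is of class $C^1$, with $\nabla h(0,0)=0$ and

$$\partial_sh\ge\psi,\qquad\|\nabla_Wh\|\le\tfrac a2\psi\le\psi. \tag{7}$$

Its gradient is positively homogeneous of degree $a$ and smooth away from the origin. Hence $G\in C^{1,a}$ when $a\le1$. If $\chi=0$, then $G$ is semialgebraic, and it is a polynomial when $a=2$.

Let $\mathcal B$ be the set of points with $t=s=v=\xi=0$, $Y=0$ and $CZ\ne ZC$. These points are feasible, since $G$ vanishes at them.

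**Lemma 3** *For problem (6), no point of $\mathcal B$ has an aligned sequence.*

*Proof* Consider a stationary sequence at a point of $\mathcal B$ with matrix components $\bar C,\bar Z$. We omit the index $k$. Write $\Omega=\lambda E+\Omega_0$, with $\lambda\ge0$ and $\Omega_0\in\mathbb S^3_0$. Three components of $\nabla_xL$ are

$$\begin{aligned}\partial_sL&=\lambda\,\partial_sh,\\ \partial_tL&=-1+p\lambda t^{p-1}-qt^{q-1}\langle\lambda\nabla_Wh,Z\rangle,\\ \nabla_YL&=-C+u^p\Omega_0+\lambda\nabla_Wh.\end{aligned} \tag{8}$$

By (7), the first gives $\lambda\psi\to0$, and hence $\lambda\nabla_Wh\to0$. The other two then give $p\lambda t^{p-1}\to1$ and $u^p\Omega_0\to\bar C\ne0$. In particular, $t$ and $u$ are eventually nonzero.

Next, $\|W\|^a\le\psi=o(|t|^{p-1})$. Since $aq\le p-1$, we get $\|W\|=o(t^q)$, and so $Y/(t^q+v^2)\to\bar Z$. For some real numbers $c_k,c_k'$, we therefore have

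$$u^p\Omega=c_kE+\bar C+o(1),\qquad\frac{G(x)}{u^p(t^q+v^2)}=c_k'E+\bar Z+o(1). \tag{9}$$

Suppose that the sequence is aligned, with common limit $U$. Let $e$ be a column of $U$, and let $\hat e\in\mathbb R^2$ consist of its last two entries. The vector $e$ is a limit of eigenvectors of each of the two sequences in (9). The last two rows of the eigenvector equations involve neither $c_k$ nor $c_k'$. If $\hat e\ne0$, passing to the limit in these rows shows that $\hat e$ is an eigenvector of both $\bar C$ and $\bar Z$.

The three vectors $\hat e$ span $\mathbb R^2$. Hence $\bar C$ and $\bar Z$ commute, a contradiction. □

It remains to lead the algorithm to $\mathcal B$.

**Theorem 3** *Let $0<\alpha\le1$, $0\le\beta<1/2$ and $M>0$. Consider Algorithm 1 with any $\tau,\gamma,\rho_1$, with $\bar\Omega^1=0$, and with clipping at levels $B_k\ge M\rho_k^\beta$. In each case below there is a problem with $m=3$, a quadratic objective and a constraint of the stated kind, together with a bounded run whose limit points are all feasible and have no aligned sequence.*

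*(a) If $\alpha(1-2\beta)<1/2$, the constraint is semialgebraic and of class $C^{1,\alpha}$.*

*(b) If $\alpha(1-2\beta)<1$, the constraint is of class $C^{1,\alpha}$.*

*(c) If $\beta>3/8$, the constraint is a polynomial.*

*When $\beta=0$ and $B_k=M$, the run in (a) and (b) can be chosen convergent.*

*Proof* We use (6) in all three cases.

(i) *Choice of the data.* In case (a), take a rational $a\in[\alpha,1]$ with $a(1-2\beta)<1/2$. In case (c), take $a=2$, which satisfies the same inequality. In both cases put $\chi:=0$ and $\kappa:=1/(2p-1)$.

In case (b), take a rational $a\in[\alpha,1]$ and $\delta\in(0,1)$ with $a(1-2\beta)<1-\delta$. Put $\kappa:=(1-\delta)/(p-1)$. Let $\ell(z):=z-\sin(2\pi z)/(2\pi)$, and set

$$\chi(\xi):=\big(\rho_1\gamma^{\ell(1/\xi)-1}\big)^{-\delta}\ \text{ for }\xi>0,\qquad\chi(\xi):=0\ \text{ for }\xi\le0.$$

Every derivative of $\chi$ tends to zero as $\xi\to0^+$, so $\chi$ is $C^\infty$. For integers $j\ge1$ we have $\chi(1/j)=(\rho_1\gamma^{j-1})^{-\delta}$ and $\chi'(1/j)=0$.

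In all cases, let $q$ be the largest even integer with $aq\le p-1$. As $p\to\infty$, the product $\kappa q$ tends to $1/(2a)$ in cases (a) and (c), and to $(1-\delta)/a$ in case (b). We can thus fix $p$ so large that $q\ge2$ and

$$\kappa q>1-2\beta>\beta/p. \tag{10}$$

(ii) *Construction of the iterates.* The matrices

$$C^\pm:=\begin{bmatrix}2&\pm1\\\pm1&1\end{bmatrix}$$

do not commute, and their eigenvalues lie in $(0,3)$. Let $C_k$ alternate between $C^+$ and $C^-$. Put $\mu_k:=M\rho_k^\beta/3$, $N_k:=\mu_kC_k$ and $N_0:=0$.

Suppose that iteration $k$ starts with $\rho_k=\rho_1\gamma^{j-1}$ and with $\bar\Omega^k=\bar\lambda_kE+N_{k-1}$, where $\bar\lambda_k\ge0$. This is true for $k=1$. Put $\xi_k:=1/j$, and let $t_k$ be the unique positive solution of

$$p\,t^{p-1}\big(\bar\lambda_k+\rho_kt^p+\rho_k\chi(\xi_k)\big)=1. \tag{11}$$

The remaining components of $x^k$ are $C_k$ and

$$\begin{gathered}s_k:=0,\qquad u_k:=\mu_k^{-1/p},\qquad Y_k:=\frac{\mu_k}{\rho_k}(N_k-N_{k-1}),\\ v_k:=\|Y_k\|^{1/2},\qquad Z_k:=\frac{Y_k}{t_k^q+v_k^2}.\end{gathered}$$

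At $x^k$ we have $s=0$ and $W=0$, so $h$ and $\nabla h$ vanish. Consequently,

$$\Omega^k=\bar\Omega^k+\rho_kG(x^k)=\lambda_kE+N_k,\qquad\lambda_k:=\frac1{p\,t_k^{p-1}}.$$

The eigenvalues of $N_k$ are at most $M\rho_k^\beta\le B_{k+1}$, so clipping can change only $\lambda_k$. The induction therefore continues, whatever the outcome of Step 2.

The three derivatives in (8) vanish at $(x^k,\Omega^k)$, and so do the derivatives in $v$, $\xi$ and $Z$. Only those in $C$ and $u$ remain, and

$$\|\nabla_xL(x^k,\Omega^k)\|\le\|Y_k\|+p\,\mu_k^{1/p}\,|\langle C_k,Y_k\rangle|. \tag{12}$$

Equation (11) gives $\rho_kt_k^{2p-1}\le1$, and in case (b) it also gives $\rho_k^{1-\delta}t_k^{p-1}\le1$. In every case,

$$t_k\le\rho_k^{-\kappa}. \tag{13}$$

(iii) *The iterates form a run with limit points in $\mathcal B$.* For $k\ge2$,

$$N_k-N_{k-1}=\mu_k(C_k-\theta_kC_{k-1}),\qquad\theta_k\in\{1,\gamma^{-\beta}\}.$$

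The off-diagonal entry of $C_k-\theta_kC_{k-1}$ is at least one in absolute value. Hence $\|V^k\|\ge\mu_k/\rho_k$, which rules out bounded penalty parameters. Thus $\rho_k\to\infty$.

The same formula shows that $\|Y_k\|$ lies between two positive multiples of $\rho_k^{2\beta-1}$. The right side of (12) is then $O(\rho_k^{2\beta-1+\beta/p})$, which tends to zero by (10). Taking it as $\varepsilon_k$ makes $\{x^k\}$ a run.

The components $t_k,v_k,\xi_k,Y_k$ tend to zero, and the others are bounded. By (10) and (13), $t_k^q=o(\|Y_k\|)$, so $Z_k-Y_k/\|Y_k\|\to0$. At any limit point we thus have $C=C^\pm$, while $Z$ is a positive multiple of $C^\pm-\theta C^\mp$ with $\theta>0$. These two matrices do not commute. Every limit point lies in $\mathcal B$, and Lemma 3 applies.

(iv) *A convergent run.* Let $\beta=0$ and $B_k=M$. Repeat (ii) with $C_k:=(1-1/k)C^++C^-/k$, whose eigenvalues also lie in $(0,3)$. For $k\ge2$,

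$$N_k-N_{k-1}=\frac{M}{3k(k-1)}(C^+-C^-).$$

If $\{\rho_k\}$ were bounded, $\|V^k\|$ would be at least a positive multiple of $k^{-2}$, contradicting its geometric decay. So $\rho_k\to\infty$, and $\lambda_k\to\infty$ by (13).

For large $k$ we then have $\bar\lambda_k=M$. By (11), $\lambda_k$ depends only on $\rho_k$, and $\|V^k\|=(1+o(1))\lambda_k/\rho_k$. Consequently, if $k$ is large and $\rho_k=\rho_{k-1}$, then $\|V^k\|>\tau\|V^{k-1}\|$. The penalty parameter is eventually increased at least every second iteration, so it grows geometrically.

Since $\kappa q>1$, it follows that

$$t_k^q/\|Y_k\|=O(k^2\rho_k^{1-\kappa q})\to0.$$

The right side of (12) tends to zero as before. The run converges to a point with $C=C^+$ and $Z=(C^+-C^-)/\|C^+-C^-\|$, which belongs to $\mathcal B$. □

**Remark 1** Smaller tolerances in Step 1 do not help if the objective is only required to be $C^1$. In (iv), the points $x^k$ are distinct and differ from their limit $\bar x$. Let $r^k:=\nabla_xL(x^k,\Omega^k)$, and choose disjoint closed balls of radii $\delta_k\le1$ around the $x^k$ that do not contain $\bar x$. Let $\zeta$ be a smooth function supported in the unit ball with $\zeta(0)=1$. Subtract from $f$ the series

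$$\sum_k\langle r^k,x-x^k\rangle\,\zeta\big((x-x^k)/\delta_k\big).$$

Its terms have disjoint supports and $C^1$ norms $O(\|r^k\|)$, so it converges in $C^1$. Each $x^k$ now solves Step 1 with zero residual. The gradient at $\bar x$ is unchanged, and hence so are the stationary sequences at $\bar x$.

Theorems 2 and 3 together give the thresholds.

**Corollary 1** *Let $0<\alpha\le1$, $0\le\beta<1/2$ and $M>0$. Consider all runs of Algorithm 1 with $\bar\Omega^1=0$ and clipping at $B_k=M\rho_k^\beta$, on all problems with $G\in C^{1,\alpha}$.*

*(a) Every feasible limit point at which GL holds satisfies $\lambda$-CAKKT if and only if $\alpha(1-2\beta)\ge1/2$.*

*(b) Every feasible limit point is certifiable if and only if $\alpha=1$ and $\beta=0$.*

Kanzow and Steck [13] showed by example that safeguarding can improve global convergence. The next result gives a difference of this kind that is detected by eigenvectors. It also shows that Theorem 2 excludes points that the convergence theorems of [1,5] allow.

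**Corollary 2** *There is a polynomial problem with a feasible point that satisfies AKKT, TAKKT and CAKKT, but has no aligned sequence. This point is a limit point of a run without safeguard. It is not a limit point of any run with $\|\bar\Omega^k\|=O(\rho_k^{1/4})$.*

*Proof* Take a limit point $\bar x$ from Theorem 3(c) with $B_k=\infty$. We have $G(\bar x)=0$, and along the run $G(x^k)\Omega^k=(t_k/p)E+Y_kC_k\to0$. This gives AKKT, TAKKT and CAKKT. The last assertion is Theorem 2(a) with $\alpha=1$ and $\beta=1/4$. □

## 6 Strength of the EP-AKKT condition

Section 5 shows that the exponents in Theorem 2 cannot be improved. We now turn to its conclusion. The idea of measuring a convergence theorem against the points that the algorithm can actually reach comes from [4].

We use the curve selection lemma [14]: if a point lies in the closure of a semianalytic set, then some continuous curve in that set, parametrized by $(0,1]$, tends to the point as the parameter tends to zero.

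**Theorem 4** *Let $G$ be analytic, or semialgebraic and of class $C^{1,1/2}$. Consider Algorithm 1 with the original safeguard and any fixed $\tau,\gamma,\rho_1,\Omega^{\max},\bar\Omega^1$. For a feasible point $\bar x$ that is not a KKT point, the following are equivalent:*

*(a) $\bar x$ satisfies EP-AKKT;*

*(b) some run converges to $\bar x$;*

*(c) $\bar x$ is a limit point of some run.*

*Proof* Clearly (b) implies (c). Since GL holds, (c) implies (a) by Theorem 2. Assume (a), and consider the set

$$\big\{(x,\sigma,e):\ \sigma>0,\ e>0,\ \|\sigma\nabla f(\bar x)+DG(x)^*[G(x)]_+\|<\sigma e\big\}.$$

It is defined by a semialgebraic condition on $(G(x),DG(x),\sigma,e)$, so it is semianalytic. By (a), its closure contains $(\bar x,0,0)$. Along a curve given by the curve selection lemma, $\sigma$ takes all small positive values. Writing $\rho=1/\sigma$, we obtain points $z(\rho)$, defined for all large $\rho$, such that

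$$z(\rho)\to\bar x,\qquad\nabla_xL(z(\rho),\Lambda(\rho))\to0,\qquad\text{where }\Lambda(\rho):=\rho[G(z(\rho))]_+.$$

By (1), $\langle\Lambda(\rho),G(z(\rho))\rangle=\|\Lambda(\rho)\|^2/\rho\to0$. Any finite limit point of $\Lambda(\rho)$ would therefore be a KKT multiplier at $\bar x$. Hence $\|\Lambda(\rho)\|\to\infty$.

Put $b:=1+\|\Omega^{\max}\|$ and $R:=\big(\rho/(1+\|\Lambda(\rho)\|^2)\big)^{1/2}$, so that $R\to\infty$ and $R/\rho\to0$. For $0\preceq\bar\Omega\preceq\Omega^{\max}$, apply Lemma 2 at $z(\rho)$ with $A=0$, $A'=\bar\Omega$ and $r=R/\rho$. Call the resulting point $y(\rho,\bar\Omega)$, and let $\Omega'$ be its multiplier.

If $H$ is a $\frac12$-Hölder constant of $DG$ near $\bar x$, then for large $\rho$ the right side of (4) is at most $b^2/(2R)+HR^{-1/2}$. Thus, uniformly in $\bar\Omega$,

$$y(\rho,\bar\Omega)\to\bar x\quad\text{and}\quad\nabla_xL(y(\rho,\bar\Omega),\Omega')\to0\qquad\text{as }\rho\to\infty. \tag{14}$$

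Fix $\rho^*$ such that $z(\rho)$ is defined and $\|\Lambda(\rho)\|\ge2b+1$ for all $\rho\ge\rho^*$. We choose the iterates as follows.

- If $\rho_k\ge\rho^*$, take $x^k:=y(\rho_k,\bar\Omega^k)$. By (3), $\rho_k\|V^k\|\ge\|\Lambda(\rho_k)\|-2b\ge1$.
- If $\rho_k<\rho^*$, take the infeasible point $x^k:=z(\rho^*)$. Since $V^k\succeq G(x^k)$, the norm $\|V^k\|$ is at least the largest eigenvalue of $G(z(\rho^*))$, which is positive.

In both cases $\|V^k\|$ stays away from zero while $\rho_k$ is constant, so $\rho_k\to\infty$. By (14), the iterates converge to $\bar x$, and they form a run with $\varepsilon_k:=\|\nabla_xL(x^k,\Omega^k)\|+1/k$. □

For these constraints, the feasible non-KKT points that can be reached depend neither on the safeguard nor on the other parameters. In the manner of [6], we can express this through two cones:

$$\begin{aligned}K(\bar x)&:=\{DG(\bar x)^*\Omega:\ \Omega\succeq0,\ \langle\Omega,G(\bar x)\rangle=0\},\\ K^{\rm EP}(\bar x)&:=\Big\{\lim_k\rho_k\nabla P(y^k):\ y^k\to\bar x,\ \rho_k\to\infty\Big\}.\end{aligned}$$

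The KKT conditions say that $-\nabla f(\bar x)\in K(\bar x)$, and EP-AKKT says that $-\nabla f(\bar x)\in K^{\rm EP}(\bar x)$.

**Corollary 3** *Let $G$ and the algorithm be as in Theorem 4, and let $\bar x$ be feasible. Then $K^{\rm EP}(\bar x)\subset K(\bar x)$ if and only if $\bar x$ is a KKT point for every objective for which it is a limit point of a run.*

*Proof* The inclusion is sufficient by Theorem 2. If $w\in K^{\rm EP}(\bar x)\setminus K(\bar x)$, apply Theorem 4 to $f(x)=-\langle w,x\rangle$. □

This inclusion is therefore the weakest constraint qualification for the algorithm in that setting. A sufficient condition for it is weak-CPLD [3], which we recall.

Let $l:=\dim\ker G(\bar x)$. Weak-CPLD requires that, along some subsequence of any sequence $y^k\to\bar x$, one can choose orthonormal eigenvectors $e_i^k\to e_i$ of $G(y^k)$ for its $l$ largest eigenvalues with the following property. Whenever a family $\{DG(\bar x)^*(e_ie_i^T)\}_{i\in J}$ is positively linearly dependent, the family $\{DG(y^k)^*(e_i^k(e_i^k)^T)\}_{i\in J}$ is linearly dependent for large $k$.

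**Corollary 4** *Under the hypotheses of Theorem 2, if weak-CPLD holds at $\bar x$, then $\bar x$ is a KKT point. This applies in particular to the original safeguard whenever $G\in C^{1,1}$.*

*Proof* By Theorem 2, $\bar x$ satisfies EP-AKKT. We then follow the argument of [3] for the external penalty method. For large $k$, the vector $\rho_kDG(y^k)^*[G(y^k)]_+$ is a nonnegative combination of the vectors $DG(y^k)^*(e_i^k(e_i^k)^T)$. By Carathéodory's lemma, it is a nonnegative combination of a linearly independent subfamily, whose index set is constant along a subsequence.

If the coefficients were unbounded, normalizing them would give a positive linear dependence at $\bar x$, contradicting weak-CPLD. So they have a limit point $(c_i)$, and $\sum_ic_ie_ie_i^T$ is a KKT multiplier. □

## 7 Conclusions

The question raised in [5] has different answers for iterates and for limit points. The iterates can fail to be aligned on a very regular problem, so the test (2) may never stop the algorithm. With the original safeguard and GL, feasible limit points satisfy $\lambda$-CAKKT when $G\in C^{1,1/2}$, and the exponent $1/2$ cannot be lowered. Additional smoothness can be traded for a growing safeguard, up to the boundary $\alpha(1-2\beta)=1/2$.

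Two questions remain open. The runs in Theorem 3 use the freedom that Step 1 grants, and we do not know whether the thresholds change if each iterate must be a local minimizer of its subproblem. For analytic constraints, we have shown that $\lambda$-CAKKT is guaranteed when $\beta\le1/4$ and can fail when $\beta>3/8$, but we have not determined the critical exponent for that class.
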